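# The second-order price of privacy: sharp remainders for differentially private mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Avella-Medina and Brunel bounded the error of a private mean estimator, under three moments, by a sub-Gaussian term plus a remainder of order $\varepsilon^{-2}n^{-2/3}$. We determine the smallest possible remainder when the leading term is the exact Gaussian quantile. For fixed confidence level and privacy parameters it has order $\varepsilon^{-4/3}n^{-5/6}$. It becomes $\varepsilon^{-1}n^{-3/4}$ when the two tails are controlled separately, and at small failure probabilities $\tau$ a term $\log(1/\tau)/(\varepsilon^2n)$ is unavoidable. We also show that the optimal Berry–Esseen rate under differential privacy is $n^{-1/4}$. Our lower bounds are non-asymptotic, hold for every private estimator, and are attained up to absolute constants.

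**Keywords:** Differential privacy, Minimax lower bounds, Sub-Gaussian deviations, Berry–Esseen bounds, Second-order efficiency.

## 1. Introduction

Differential privacy [9] limits the influence that one record may have on the law of a published statistic. Its effect on rates of convergence is now well understood for mean estimation [3, 5, 12, 13]. With a bounded third moment, the minimax rate is $n^{-1/2}+(\varepsilon n)^{-2/3}$ [3, 12]. For fixed $\varepsilon$ the first term dominates. In many models, private estimators even have the same limit law as their non-private counterparts [16, 7]; see also [19] for deviation bounds and Gaussian approximation with heavy tails.

Privacy is often called free in this regime. In this paper we compute what it costs there, by proving lower bounds on the *difference* between the private minimax error and the Gaussian one.

### 1.1 Motivation

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$, variance $\sigma^2$ and $\mathbb E|X_1-\mu|^3\le\rho^3$. Write $\bar\Phi=1-\Phi$ for the standard Gaussian tail, and define $z$ by $2\bar\Phi(z)=\tau$. For Gaussian data, with probability $1-\tau$,
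$$|\bar X_n-\mu|\le \frac{\sigma z}{\sqrt n}\le\sigma\sqrt{\frac{2\log(2/\tau)}{n}},\tag{1}$$
and no estimator improves on the first bound for all $\mu$.

Avella-Medina and Brunel [2] asked whether private estimators can have such deviations for heavy tailed data, with no prior bound on $\mu$. They combined the median of means with a version of the propose-test-release (PTR) method of [8]. For data with a density, their Theorem 11 gives an error of the form
$$3\sigma\sqrt{\frac{\log(4/\tau)}{2n}}+O\Big(\frac1{\varepsilon^2n^{2/3}}\Big).\tag{2}$$
They also asked whether the factor $\varepsilon^{-2}$ in their bound for the median is needed. For a median in a known bounded range, the privacy term was later shown to be of order $1/(\varepsilon n)$ [18].

The minimax rate suggests that the exponent $2/3$ in (2) is optimal, but it does not imply this. The lower bounds of [3, 12] hold up to a constant factor. Once $(\varepsilon n)^{-2/3}\ll n^{-1/2}$, they are weaker than the non-private lower bound, and they are compatible with a remainder equal to zero. Likewise, any slack in the leading constant eventually absorbs the remainder. To decide how far (2) can be improved, one must fix the leading term at $\sigma z/\sqrt n$ and prove a lower bound that loses nothing in that term.

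### 1.2 Our contributions

The answer depends on the Berry–Esseen ratio divided by $\varepsilon^2$:
$$\beta=\frac{\rho^3}{\sigma^3\varepsilon^2\sqrt n}.$$

- We determine, up to absolute constants, the smallest remainder that can be added to $\sigma z/\sqrt n$. Recall that $z^2$ has the order of $\log(1/\tau)$.

| Confidence level | Optimal remainder |
|---|---|
| $z\le\beta^{-1/3}$ | $\rho^2z\,/\,(\sigma\varepsilon^{4/3}n^{5/6})$ |
| $\beta^{-1/3}\le z\le\beta^{-1}$ | $\rho^3z^2\,/\,(\sigma^2\varepsilon^2n)$ |
| $z\ge\beta^{-1}$ | $\rho\,(z^2/(\varepsilon n))^{2/3}$ |

- We deduce that, for fixed $\varepsilon$ and $\rho/\sigma$, the last bound in (1) can be attained privately with no remainder until $\log(1/\tau)$ reaches the order $n^{1/3}(\log n)^{2/3}$, and not beyond.

- We show that controlling each tail at level $\tau/2$ is polynomially more expensive than controlling their sum. We also show that the best Kolmogorov distance between a normalized private error and the Gaussian law has order $\sqrt\beta$.

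The last row of the table is the known minimax rate. To our knowledge the other rows, and the other results above, are new.

Our upper bounds come from tuning the noisy clipped mean of [13, 12], so the main contribution is the lower bounds. They combine the averaging argument behind the convolution theorem [10] with the coupling method for private testing [3, 13, 1]. A first-order convolution theorem for local privacy appears in [17]. The closest earlier result is the trade-off between bias and mean squared error in [11], which identifies the tension that we exploit. It is also a constant-factor statement, and it concerns moments of the error, which a deviation bound does not control.

## 2. Preliminaries

### 2.1 Definitions

A randomized function $\tilde\mu$ on $\mathbb R^n$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P[\tilde\mu(x)\in A]\le e^\varepsilon\,\mathbb P[\tilde\mu(x')\in A]+\delta$$
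for all measurable $A$ and all $x,x'$ that differ in one coordinate. We take estimators to be real valued. A "no reply", counted as a failure, can be replaced by $0$ without harming privacy or accuracy.

Let $\mathcal P$ be the set of laws with variance $\sigma^2$ and third absolute central moment at most $\rho^3$. The mean is unrestricted, and estimators may depend on $\sigma,\rho,\tau$. Put $\kappa=\rho/\sigma$, and write $\mathcal E=\sqrt n(\tilde\mu-\mu)/\sigma$ for the normalized error.

**Definition 1.**

1. The *two-sided radius* $r$ is the infimum of the $y$ for which some $(\varepsilon,\delta)$-differentially private estimator has $\mathbb P[|\mathcal E|>y]\le\tau$ under every law in $\mathcal P$.
2. The *equal-tailed radius* $r_{\rm eq}\ge r$ is defined in the same way, with the requirements $\mathbb P[\mathcal E>y]\le\tau/2$ and $\mathbb P[\mathcal E<-y]\le\tau/2$.
3. The *Berry–Esseen distance* is $D=\inf_{\tilde\mu}\sup_{\mathcal P}\sup_y|\mathbb P[\mathcal E\le y]-\Phi(y)|$, where the infimum is over the same estimators.

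The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We fix a small enough absolute constant $c_0\le10^{-4}$ and a large enough absolute constant $C_0$.

**Assumption 1.** We have $0<\varepsilon\le1$, $\ 0<\tau\le1/4$, $\ \kappa\ge2$, $\ 0<\delta\le c_0\varepsilon\tau$ and $n\ge C_0\kappa^6\log(1/\delta)/\varepsilon$.

For such $\delta$, the condition on $n$ is that of [2, Theorem 11], up to the constant. Note that $z\ge1.15$.

### 2.2 Laplace mechanism and stable histograms

A standard Laplace variable has density $e^{-|t|}/2$. If changing one record moves a statistic by at most $\Delta$, then adding $\Delta/\varepsilon$ times such a variable is $(\varepsilon,0)$-differentially private [9]. Privacy parameters add under composition. We also use the following result of [14, 4]; see also [13].

**Lemma 1.** Fix a countable partition of $\mathbb R$ into bins. Add independent Laplace noise of scale $2/\varepsilon'$ to each nonzero bin count. Release the bins whose noisy count exceeds $1+(2/\varepsilon')\log(2/\delta)$, together with those noisy counts. This procedure is $(\varepsilon',\delta)$-differentially private.

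**Remark.** We use Lemma 1 instead of the PTR mechanism of [2]. That mechanism relies on $\hat A_\eta$, the least number of changes that move the estimator by more than $\eta$. Its privacy proof takes $\hat A_\eta$ to have sensitivity one, which can fail. Consider the median $x_{(\ell)}$ of $n=2\ell$ points, and let $x$ contain $\ell-1$ copies of $-\eta$, one $0$ and $\ell$ copies of $\eta$. Then $\hat A_\eta(x)=\ell$, whereas $\hat A_\eta(x')=1$ if $x'$ replaces the $0$ by $\eta$. For large $n$, the mechanism replies with probability near one on $x$ and at most $\delta$ on $x'$. No result of [2] is used below.

## 3. Separating the sampling error from the privacy error

Our hard distributions are Gaussian laws with rare outliers on one side. Given $0<\lambda\le n/2$ and $b>0$, set
$$p=\frac\lambda n,\qquad s=\Big(1+\frac{(1-p)b^2}{\lambda}\Big)^{-1/2},\qquad M=\frac{sb\sqrt n}{\lambda}.$$
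Let $P_{\theta,\pm}$ be the law of $\sigma(\theta+s\xi\pm MB)$, where $\xi$ is standard Gaussian and $B$ is an independent Bernoulli$(p)$ variable. A sample contains $\lambda$ outliers on average. They shift the mean by $b$ standard errors of the Gaussian part. We call $(\lambda,b)$ *admissible* if
$$\lambda\le n/2\qquad\text{and}\qquad b^3\le\beta(\varepsilon\lambda)^2/16.$$

The next lemma writes the error of any private estimator as an exactly Gaussian term plus an independent term, which inherits the privacy constraint.

**Lemma 2.** Let $(\lambda,b)$ be admissible. Then $P_{\theta,\pm}\in\mathcal P$ for all $\theta$. Moreover, let $\tilde\mu$ be $(\varepsilon,\delta)$-differentially private, let $\zeta=\delta/\varepsilon$ and let $\gamma>0$. There exist $K\sim\mathrm{Bin}(n,p)$, real random variables $W^+,W^-,W^0$, and a standard Gaussian $Z$ independent of $(K,W^+,W^-,W^0)$, with the following properties.

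1. For each sign, the law of $s(Z+W^\pm\mp b)$ is within $\gamma$, in total variation, of a mixture over $\theta$ of the laws of $\mathcal E$ under $P_{\theta,\pm}$.
2. $W^0$ is independent of $K$. For all $i,j\in\{+,-,0\}$ and all measurable $f:\mathbb R\to[0,1]$,
$$\mathbb E[f(W^i)\mid K]+\zeta\le e^{\varepsilon K}\big(\mathbb E[f(W^j)\mid K]+\zeta\big).\tag{3}$$

An accurate estimator needs $W^+\approx b$ and $W^-\approx-b$, which (3) prevents. However, the outliers use up part of the variance, so $s<1$, and this helps the estimator. For constant $\varepsilon$ and two-sided error, the two effects have the same order, so the proofs must compare their constants.

## 4. Optimal remainders for mean estimation

### 4.1 Two-sided deviations

**Theorem 1.** Under Assumption 1,
$$r-z\asymp\min\big\{\beta^{2/3}z+\beta z^2,\ \beta^{1/3}z^{4/3}\big\}.$$

Multiplying by $\sigma/\sqrt n$ gives the table of Section 1.2. The lower bound holds even if the law of the data is known up to a translation and a reflection. That law has a smooth density, so the density assumption of [2] does not help.

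The term $\beta z^2$ is caused by privacy, even when $\varepsilon=1$. Indeed, with $\ell=\log(2/\tau)$, Catoni's non-private estimator has error at most $\sigma\sqrt{2\ell/(n-2\ell)}$ with probability $1-\tau$ [6]. This exceeds the last bound in (1) by only $O(\sigma(\ell/n)^{3/2})$.

All our upper bounds are attained by the following estimator, with a suitable $\alpha>0$ and $T=\alpha\varepsilon\sqrt n/4$.

1. Apply Lemma 1 with $\varepsilon'=\varepsilon/2$ to the bins $[8j\sigma,8(j+1)\sigma)$, $j\in\mathbb Z$. Let $m$ be the midpoint of the released bin with the largest noisy count, or $m=0$ if none is released.
2. Project the data onto $[m-\sigma T,m+\sigma T]$, average them, and add $\sigma\alpha\mathsf L/\sqrt n$, where $\mathsf L$ is standard Laplace.

This estimator is $(\varepsilon,\delta)$-differentially private by composition. In normalized units, its noise has size $\alpha$ and its bias is $O(\beta/\alpha^2)$. A small bias enlarges one tail and shrinks the other, so it affects their sum only quadratically. This suggests $\alpha\asymp\beta^{1/3}$. At high confidence the Laplace tail forces $\alpha\le C/z$, and the bias becomes $\beta z^2$.

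**Corollary 1.** Under Assumption 1, consider the guarantee that, under every law in $\mathcal P$,
$$\mathbb P\Big[|\tilde\mu-\mu|\le\sigma\sqrt{2\log(2/\tau)/n}\Big]\ge1-\tau .$$
Some $(\varepsilon,\delta)$-differentially private estimator achieves it if $\beta z^3\le c\log(2z)$. None does if $\beta z^3\ge C\log(2z)$.

### 4.2 One-sided deviations and normal approximation

When each tail is controlled separately, the bias acts linearly. The next two theorems show that no private estimator avoids this effect.

**Theorem 2.** Under Assumption 1, if also $\delta\le c_0\varepsilon n^{-1/8}$, then
$$r_{\rm eq}-z\asymp\min\big\{\sqrt{\beta z}+\beta z^2,\ \beta^{1/3}z^{4/3}\big\}.$$

For fixed $\tau$ and $\beta\le1$, the remainder in the original units has order $\rho^{3/2}\sigma^{-1/2}\varepsilon^{-1}n^{-3/4}$.

**Theorem 3.** Under Assumption 1 with $\tau=1/4$, if also $\delta\le c_0\varepsilon n^{-1/8}$, then
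$$D\asymp\min\Big\{1,\ \frac1\varepsilon\Big(\frac{\rho^3}{\sigma^3\sqrt n}\Big)^{1/2}\Big\}.$$

Thus, for constant $\varepsilon$, privacy replaces the classical Berry–Esseen bound by its square root.

## 5. Conclusion

The leading term of (2) can be lowered to the exact Gaussian quantile while its remainder is lowered to $\varepsilon^{-4/3}n^{-5/6}$, and no further improvement is possible. The remainder is larger for one-sided bounds and at high confidence, where a factor $\varepsilon^{-2}$ is necessary. We have not determined the constants in the remainders, nor treated $\varepsilon>1$ or $\delta>c_0\varepsilon\tau$. As in [2], our estimators use $\sigma$ and $\rho$. We leave open whether the same remainders can be attained without knowing them.

## 6. Proofs

By rescaling, we assume $\sigma=1$. We write $u=\beta z^3$, and $\varphi$ for the standard Gaussian density. The classical bounds $x\le\varphi(x)/\bar\Phi(x)\le x+1/x$ give, for $0<x\le x'$,
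$$\frac{x}{x'}\,e^{-(x'^2-x^2)/2}\le\frac{\bar\Phi(x')}{\bar\Phi(x)}\le e^{-(x'^2-x^2)/2}.\tag{4}$$
In particular $z^2/2\le\log(1/\tau)\le Cz^2$, so Assumption 1 implies $\varepsilon n\ge C_0\kappa^6z^2/2$. We also use
$$h_x(w):=\bar\Phi(x-w)+\bar\Phi(x+w)=2\bar\Phi(x)+2\varphi(x)\int_0^{|w|}e^{-t^2/2}\sinh(xt)\,dt.\tag{5}$$

### 6.1 Proof of Lemma 2

The law $P_{\theta,\pm}$ has mean $\theta\pm sb/\sqrt n$ and variance $s^2+p(1-p)M^2=1$. Admissibility gives $pM^3\le b^3\sqrt n/\lambda^2\le\kappa^3/16$. By Minkowski's inequality, the centered $L^3$ norm is at most $1.17+0.4\kappa\le\kappa$. Hence $P_{\theta,\pm}\in\mathcal P$.

Now let $\xi$ and $B$ denote the $n$-vectors of Gaussian and Bernoulli variables, and let $\theta$ be independent and uniform on $[-H,H]$. Put $K=\sum_iB_i$, $Z=\sqrt n\,\bar\xi$ and $\xi^\circ=\xi-\bar\xi\mathbf 1$. For $j\in\{+1,-1,0\}$, define
$$F^j(t)=\frac{\sqrt n}{s}\big(\tilde\mu(t\mathbf 1+s\xi^\circ+jMB)-t\big),\qquad W^j=F^j(\theta).$$
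Since $\bar\xi$ is independent of $\xi^\circ$, the variable $Z$ is independent of $(K,W^+,W^-,W^0)$. Also, $W^0$ does not involve $B$.

For the sample $\theta\mathbf 1+s\xi\pm MB$ we have exactly
$$\mathcal E=s\big(Z+F^{\pm}(\theta+s\bar\xi)\mp b\big).$$
The pairs $(\theta+s\bar\xi,\bar\xi)$ and $(\theta,\bar\xi)$ are independent of $\xi^\circ$, $B$ and the internal randomness of $\tilde\mu$. Their total variation distance is at most $\mathbb E|\bar\xi|/(2H)$. Taking $H$ large proves the first property.

Given $(\theta,\xi^\circ,B)$, any two of the three inputs differ in at most $K$ coordinates. Iterating the definition of privacy gives a factor $e^{\varepsilon K}$ and an additive term $\delta(e^{\varepsilon K}-1)/(e^\varepsilon-1)\le\zeta(e^{\varepsilon K}-1)$. Averaging given $K$ yields (3). ∎

### 6.2 Proof of the lower bound in Theorem 1

Fix a private estimator, an admissible pair $(\lambda,b)$ and $y>0$. Put $x=y/s$, so that $y^2\le x^2\le y^2(1+b^2/\lambda)$. By Lemma 2,
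$$\sup_{\mathcal P}\mathbb P[|\mathcal E|>y]\ge J-\gamma,\qquad J=\tfrac12\mathbb E\big[h_x(W^+-b)+h_x(W^-+b)\big].$$
In each step we bound $J$ below by a number larger than $\tau$ that does not depend on $\gamma$. This proves $r\ge y$. Projecting $W^\pm$ onto $[-b,b]$ preserves (3) between them and does not increase $J$. In this subsection we therefore assume $|W^\pm|\le b$.

**Step 1: $r-z\ge c\min(u^{2/3},1)/z$.**

Take $\lambda=1/\varepsilon$ if $\varepsilon\le1/2$, and $\lambda=2.2$ otherwise. We claim that
$$\mathbb E\,\mathrm{sech}^2(\varepsilon K/2)\ge1/\lambda+0.002.\tag{6}$$
In the first case, $\mathrm{sech}^2t\ge e^{-t^2}$ and Jensen's inequality bound the left side below by $e^{-\varepsilon^2(\lambda^2+\lambda)/4}\ge e^{-3/8}>0.68$. In the second case, Le Cam's Poisson approximation bounds it below by
$$e^{-2.2}\sum_{k=0}^4\frac{2.2^k}{k!}\,\mathrm{sech}^2(k/2)-\frac{2.2^2}{n}\ge0.458-\frac5n,$$
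whereas $1/2.2<0.455$. This proves (6).

Take $b=0.01\min(\beta^{1/3},1/z)$, which is admissible because $\varepsilon\lambda\ge1$, and take $y=z(1+10^{-4}b^2)$. Let $V^\pm=W^\pm/b$ and $t_K=\tanh(\varepsilon K/2)$. Inequality (3), used in both directions, gives
$$\big|\mathbb E[f(W^+)-f(W^-)\mid K]\big|\le t_K\big(\mathbb E[f(W^+)+f(W^-)\mid K]+2\zeta\big).$$
Apply this to the positive and negative parts of $w/b$, and use $t_K|v|\le(t_K^2+v^2)/2$. We obtain
$$\mathbb E[V^+-V^-]\le\mathbb E t_K^2+\tfrac12\mathbb E\big[(V^+)^2+(V^-)^2\big]+4\zeta .$$
Together with (6), this gives
$$\tfrac12\mathbb E\big[(V^+-1)^2+(V^-+1)^2\big]\ge1-\mathbb Et_K^2-4\zeta\ge1/\lambda+0.0016.$$
By (5), $h_x(w)\ge2\bar\Phi(x)+x\varphi(x)e^{-2b^2}w^2$ for $|w|\le2b$. Hence
$$J\ge2\bar\Phi(x)+x\varphi(x)e^{-2b^2}b^2(1/\lambda+0.0016).$$
Since $z\le x\le z\big(1+b^2/(2\lambda)+0.0002\,b^2\big)$ and $zb\le0.01$, we have
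$$2\bar\Phi(x)\ge\tau-z\varphi(z)b^2(1/\lambda+0.0004),\qquad x\varphi(x)e^{-2b^2}\ge z\varphi(z)e^{-4z^2b^2}\ge0.9996\,z\varphi(z).$$
Therefore $J\ge\tau+0.0008\,z\varphi(z)b^2$, and $r-z\ge10^{-4}zb^2$.

**Step 2: $r-z\ge c\min(\beta z^2,z)$.**

Let $b=\min(\beta z^2/16,z/100)$ and $L=zb$. If $L<50$, then $L\le50\min(u^{2/3},1)$ and Step 1 suffices. Assume $L\ge50$, and take $\lambda=L/\varepsilon$ and $y=z+b/100$. The pair $(\lambda,b)$ is admissible, and $p\le0.01$.

By (4), $h_x(w)\ge\bar\Phi(x)e^{z|w|-2b^2}$ for $|w|\le2b$. Let $f(w)=e^{-z(w+b)}$, which maps $[-b,b]$ into $(0,1]$. Then
$$J\ge\tfrac12\bar\Phi(x)e^{-2b^2}\,\mathbb E\big[e^{2L}f(W^+)+1/f(W^-)\big].$$
By (3) and the inequality of arithmetic and geometric means, this expectation is at least
$$\mathbb E\big[e^{2L-\varepsilon K}f(W^-)+1/f(W^-)\big]-\zeta e^{2L}\ge2\,\mathbb Ee^{L-\varepsilon K/2}-1\ge\mathbb Ee^{L-\varepsilon K/2}.$$
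Here we used $\zeta e^{2L}\le\tau e^{z^2/2}\le1$, and $\mathbb Ee^{L-\varepsilon K/2}\ge1$, which follows from Jensen's inequality.

Put $q=1-e^{-\varepsilon/2}$. Then $\mathbb Ee^{-\varepsilon K/2}=(1-pq)^n\ge e^{-\lambda q-0.01L}$. Moreover $2b^2\le0.02L$, and
$$x^2\le(z+b/100)^2(1+\varepsilon b/z)\le z^2+\varepsilon L+0.022L.$$
By (4), $\bar\Phi(x)\ge(\tau/4)e^{-\varepsilon L/2-0.011L}$. Finally, for $\varepsilon\le 1$,
$$\frac q\varepsilon+\frac\varepsilon2\le\frac12+\frac{3\varepsilon}8+\frac{\varepsilon^2}{48}<0.9.$$
Collecting these bounds gives $J\ge(\tau/8)e^{0.059L}>\tau$. Hence $r-z\ge b/100$.

**Step 3: $r-z\ge c\beta^{1/3}z^{4/3}$ when $\beta z\ge1$.**

Take $\lambda=z^2/(10\varepsilon)$ and $b=(\beta z^4/1600)^{1/3}$, which is an admissible pair. If $b<6z$, Step 2 suffices, so assume $b\ge6z$. We have $b^2/\lambda\le(\kappa^6z^2/(\varepsilon n))^{1/3}\le1$, so $s\ge2/3$. Take $y=sb/2\ge b/3$.

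By (3) and Jensen's inequality,
$$\mathbb P[W^+\le0]+\mathbb P[W^->0]\ge\mathbb Ee^{-\varepsilon K}-\zeta\ge e^{-z^2/10}-\zeta\ge2.6\,\tau.$$
The last step uses $\tau\le2\bar\Phi(1)e^{-(z^2-1)/2}\le0.36\,e^{-z^2/10}$. On each of these two events, the corresponding value of $h_x$ is at least $\Phi(b/2)\ge0.84$. Thus $J\ge1.09\,\tau$, and $r-z\ge b/6$.

Step 1 proves the lower bound of the theorem when $u\le1$. Step 2 proves it when $u\ge1$ and $\beta z\le1$, and Step 3 proves it when $\beta z\ge1$. ∎

### 6.3 Proof of the lower bounds in Theorems 2 and 3

**Lemma 3.** There is an absolute constant $c_1>0$ with the following property. Under the assumptions of Theorem 2, let $y\ge1$ and $\omega=c_1\min(1,\beta y^3)^{1/2}$. No $(\varepsilon,\delta)$-differentially private estimator satisfies
$$\max\big(\mathbb P[\mathcal E>y],\ \mathbb P[\mathcal E<-y]\big)\le(1+\omega)\bar\Phi(y)\quad\text{under every law in }\mathcal P.$$

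*Proof.* Suppose that one does. Let $(\lambda,b)$ be admissible with $y^2b^2/\lambda\le\omega$, and apply Lemma 2 with $\gamma=\omega\bar\Phi(y)$. Put $x=y/s$, so that $y^2\le x^2\le y^2+\omega$. Define
$$G(w)=\frac{\bar\Phi(x-w)}{\bar\Phi(x)}-1.$$
By (4), $\bar\Phi(y)\le e^\omega\bar\Phi(x)$. So, for $U=W^+-b$ and for $U=W^-+b$, both $\mathbb EG(U)$ and $\mathbb EG(-U)$ are at most $(1+2\omega)e^\omega-1\le4\omega$.

Let $G_e$ and $G_o$ be the even and odd parts of $G$, and let $\psi$ be the projection onto $[-1,1]$. By (5), $G_e(w)\ge c\,\psi(xw)^2$. In particular $G_e\ge0$, so $\mathbb EG_e(U)\le4\omega$ and $|\mathbb EG_o(U)|\le4\omega$.

Let $\nu=G'(0)/x\in[1,2]$. Then
$$|G_o(w)-\nu\psi(xw)|\le C\,G_e(w)\quad\text{for all }w.$$
For $|w|\le1/x$ this follows from Taylor's formula, because $|G''|\le Cx^2$ there. For $|w|>1/x$ it follows from $|G_o|\le1+G_e$ and $G_e\ge c$. Hence there is an absolute constant $A\ge1$ such that, for both choices of $U$,
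$$\mathbb E\psi(xU)^2\le A\omega,\qquad|\mathbb E\psi(xU)|\le A\omega.\tag{7}$$

Now choose $b=4A\omega/y$ and $\lambda=\sqrt\omega/(40\varepsilon)$. If $c_1$ is small enough, this pair is admissible, because $\omega^2\le c_1^2\beta y^3$. It also satisfies $y^2b^2/\lambda=640A^2\varepsilon\omega^{3/2}\le\omega$ and $4A\omega\le xb\le8A\omega\le1/2$.

For $U=W^+-b$ we have
$$\psi(xW^+)\ge\psi(xU)+xb\,\mathbf 1\{|xU|\le1/2\}.$$
By (7), the event on the right has probability at least $1/2$. Arguing in the same way for $W^-$, we obtain
$$\mathbb E\psi(xW^+)\ge A\omega,\qquad\mathbb E\psi(xW^-)\le-A\omega.\tag{8}$$

On the other hand, $\mathbb E|\psi(xW^+)|\le\sqrt{A\omega}+xb\le3\sqrt{A\omega}$. Let $m_0=\mathbb E|\psi(xW^0)|$. Since $W^0$ is independent of $K$ and $\mathbb Ee^{-\varepsilon K}\ge1/2$, inequality (3) gives $m_0+\zeta\le2(3\sqrt{A\omega}+\zeta)$. Since $\beta\ge n^{-1/2}$, we have $\zeta\le c_0n^{-1/8}\le\sqrt\omega$ provided $c_0\le\sqrt{c_1}$. Therefore $m_0+2\zeta\le9\sqrt{A\omega}$.

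Finally, apply (3) to the positive and negative parts of $\psi(x\,\cdot)$. Using $\mathbb Ee^{\varepsilon K}-1\le e^{2\varepsilon\lambda}-1\le4\varepsilon\lambda$, we get
$$|\mathbb E\psi(xW^\pm)-\mathbb E\psi(xW^0)|\le4\varepsilon\lambda\,(m_0+2\zeta)\le0.9\sqrt A\,\omega.$$
This contradicts (8). ∎

Taking $y=1$ gives $D\ge c\min(1,\sqrt\beta)$, which is the lower bound in Theorem 3.

For Theorem 2, let $\omega_0=c_1\min(1,u)^{1/2}$ and $y=z+\omega_0/(6z)$. By (4), $\tau/2\le(1+\omega_0)\bar\Phi(y)$. Since $\omega_0\le\omega$, Lemma 3 gives $r_{\rm eq}\ge y$. When $u\le1$, this reads $r_{\rm eq}-z\ge c\sqrt{\beta z}$, and $\sqrt{\beta z}\ge\beta z^2$. When $u\ge1$, the bound follows from $r_{\rm eq}\ge r$ and Section 6.2. ∎

### 6.4 Proof of the upper bounds in Theorems 1 and 2

We first compare the estimator of Section 4.1 with sums of independent variables. This avoids sample splitting, which would alter the leading term.

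**Lemma 4.** Suppose $T\ge16$. Let $Y_i^\pm$ be the projection of $X_i-\mu$ onto $[\pm8-T,\pm8+T]$, and put
$$a_\pm=\sqrt n\,\mathbb EY_1^\pm,\qquad S^\pm=\frac1{\sqrt n}\sum_{i=1}^n(Y_i^\pm-\mathbb EY_i^\pm)+\alpha\mathsf L.$$
Outside an event of probability at most $\tau\min(1,\beta)/4$,
$$S^-+a_-\le\mathcal E\le S^++a_+.$$
Moreover, $|a_\pm|\le64\beta/\alpha^2$ and $0\le a_+-a_-\le128\sqrt n\,\kappa^3/T^3$. The variables $Y_i^\pm-\mathbb EY_i^\pm$ are bounded by $2T$, have variance in $[1-3\kappa^3/T,\,1]$, and have third absolute moment at most $8\kappa^3$.

*Proof.* By the inequalities of Chebyshev and Hoeffding, at least $7n/8$ points lie in $I=[\mu-4,\mu+4]$, except with probability $e^{-n/128}$. In that case, one of the two bins that meet $I$ holds at least $7n/16$ points, and each bin disjoint from $I$ holds at most $n/8$. All histogram noises are at most $n/8$ in absolute value, except with probability $ne^{-\varepsilon n/32}$. On these events a bin that meets $I$ is selected, so $|m-\mu|\le8$.

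For $C_0$ large, $e^{-\varepsilon n/256}\le\delta\le\varepsilon\tau$ and $8(\varepsilon n)^2e^{-\varepsilon n/256}\le1$. The exceptional probability is therefore at most
$$2ne^{-\varepsilon n/128}\le\frac{\tau}{4\varepsilon n}\le\frac{\tau\min(1,\beta)}4.$$
The projection onto $[m-T,m+T]$ is nondecreasing in $m$, which gives the comparison.

Both windows contain $[-T/2,T/2]$. Hence $|Y_1^\pm|\le|X_1-\mu|$, and $Y_1^\pm=X_1-\mu$ when $|X_1-\mu|\le T/2$. The third moment bound then gives
$$|\mathbb EY_1^\pm|\le\min(1,4\kappa^3/T^2),\qquad\mathbb E(Y_1^\pm)^2\ge1-2\kappa^3/T,\qquad\mathbb E[Y_1^+-Y_1^-]\le16\cdot8\kappa^3/T^3.$$
The remaining claims follow, since a projection does not increase the variance. ∎

Next we need a tail bound with leading factor exactly one. Its proof is Cramér's classical change of measure, combined with the Berry–Esseen theorem for independent summands; see [15].

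**Lemma 5.** Let $S=\sum_i\xi_i$ be a finite sum of independent centered variables, with $\mathrm{Var}\,S\le1$. Let $x\ge1$ and $\Gamma=\sum_i\mathbb E|\xi_i|^3e^{4x|\xi_i|}<\infty$. Then $\mathbb P[S>x]\le\bar\Phi(x)e^{Cx^3\Gamma}$.

*Proof.* Let $v=\mathrm{Var}\,S$. For $0\le t\le4x$, Taylor's formula gives $\log\mathbb Ee^{tS}\le t^2v/2+t^3\Gamma/6$. If $v\le1/4$, Chernoff's bound with $t=4x$ suffices, because $e^{-2x^2}\le\bar\Phi(x)$. Otherwise, divide $S$ and $x$ by $\sqrt v$. It is then enough to treat $v=1$, with $\Gamma$ redefined as $\sum_i\ell_i$, where $\ell_i=\mathbb E|\xi_i|^3e^{x|\xi_i|}$.

Let $\mathbb E'$ denote expectation under the law tilted by $e^{xS}$, and let $g(t)=e^{-x(t-x)}\mathbf 1\{t>x\}$. For a standard Gaussian $Z$,
$$\mathbb P[S>x]\le e^{-x^2/2+x^3\Gamma/6}\,\mathbb E'g(S),\qquad\mathbb Eg(x+Z)=e^{x^2/2}\bar\Phi(x)\ge\frac1{6x}.\tag{9}$$
If $x\Gamma\ge1/10$, the claim follows from $g\le1$ and $6x\le e^{2x^2}\le e^{20x^3\Gamma}$. So assume $x\Gamma<1/10$.

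Put $s_i^2=\mathbb E\xi_i^2$ and $M_i=\mathbb Ee^{x\xi_i}\ge1$. Then $s_i^2(1-1/M_i)\le x\ell_i$. When $xs_i\ge1$, this follows from $s_i^3\le\ell_i$. When $xs_i<1$, use also $M_i-1\le x^2s_i^2/2+x^3\ell_i/6$. Taylor's formula now gives
$$|\mathbb E'\xi_i-xs_i^2|\le2x^2\ell_i,\qquad|\mathbb E'\xi_i^2-s_i^2|\le2x\ell_i,\qquad\mathbb E'|\xi_i|^3\le\ell_i.$$
We always have $|\mathbb E'\xi_i|\le\ell_i^{1/3}$, and $|\mathbb E'\xi_i|\le3x\ell_i^{2/3}$ when $x^3\ell_i\le1$. Hence $(\mathbb E'\xi_i)^2\le3x\ell_i$ in all cases.

Under the tilted law, $S$ therefore has mean within $2x^2\Gamma$ of $x$ and variance within $5x\Gamma\le1/2$ of $1$. By the Berry–Esseen theorem, its Kolmogorov distance to $x+Z$ is at most $Cx^2\Gamma$. Since $g$ has total variation $2$, we get $\mathbb E'g(S)\le\mathbb Eg(x+Z)+Cx^2\Gamma$. We conclude with (9). ∎

We now prove the upper bounds. Let $c_2$ be a small enough absolute constant.

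**The case $\beta z\ge c_2$.** Take $\alpha=4\beta^{1/3}z^{-2/3}$, so that $T=\kappa(\varepsilon n/z^2)^{1/3}\ge16$. Bernstein's inequality and the Laplace tail show that each of $S^+$ and $-S^-$ exceeds $C(z+\alpha z^2)$ with probability at most $\tau/4$. By Lemma 4,
$$r\le r_{\rm eq}\le C(z+\alpha z^2+\beta/\alpha^2)\le C\beta^{1/3}z^{4/3}.$$
In this case $\beta^{1/3}z^{4/3}\le C\beta z^2$, so both upper bounds follow.

**The case $\beta z<c_2$.** We use one of
$$\alpha_1=\frac{\min(u^{1/4},1)}{32z},\qquad\alpha_2=\frac{\min(u^{1/3},1)}{32z}.$$
For either choice, $\alpha\le\beta^{1/4}$ and $128\,T\ge\min\big(\kappa(\varepsilon n)^{1/3},1/(\beta z)\big)$, so $T\ge16$. We claim that, with $d=C(z\alpha^2+\beta z^2)$,
$$\mathbb P[S^+>t+d]\le\bar\Phi(t),\qquad\mathbb P[S^-<-t-d]\le\bar\Phi(t)\qquad\text{for }1\le t\le2z.\tag{10}$$

To see this, apply Lemma 5 to $\pm S^\pm/\sqrt{1+2\alpha^2}$. For $x\le4z$ we have $4x\alpha\le1/2$ and $8xT/\sqrt n\le1/4$. Hence $\Gamma\le C(\kappa^3/\sqrt n+\alpha^3)\le C(\beta+\alpha^3)$. Choose $x=t+C't^2(\beta+\alpha^3)$ with $C'$ a large absolute constant. For $c_2$ small, $x\le2t$. By (4),
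$$\bar\Phi(x)e^{Cx^3\Gamma}\le\bar\Phi(t)e^{-t(x-t)+8Ct^3\Gamma}\le\bar\Phi(t).$$
Since $x\sqrt{1+2\alpha^2}\le t+d$, this proves (10).

*Equal tails.* Take $\alpha=\alpha_1$ and $t=z+\beta$. The exceptional event of Lemma 4 is absorbed, because
$$\bar\Phi(z+\beta)+\tau\beta/4\le\tau/2.\tag{11}$$
Therefore
$$r_{\rm eq}-z\le\beta+d+64\beta/\alpha_1^2\le C\big(\sqrt{\beta z}+\beta z^2\big).$$
This completes the proof of Theorem 2. It also completes the proof of Theorem 1 when $u\ge1$.

*Two-sided error with $u<1$.* Take $\alpha=\alpha_2=\beta^{1/3}/32$. Lemma 4 gives
$$|a_+|\le C\beta^{1/3}\le0.1,\qquad z|a_+|\le C,\qquad a_+-a_-\le\frac{C}{\varepsilon\sqrt n}\le C\beta.$$
For $z'\in[z,3z/2]$, put $y=z'+d+a_+-a_-$. Use (10) with $t=z'-a_+$ for the upper tail, and with $t=z'+a_+$ for the lower tail. By (5),
$$\mathbb P[|\mathcal E|>y]\le h_{z'}(a_+)+\tau\beta/4\le2\bar\Phi(z')(1+C''z^2a_+^2)+\tau\beta/4$$
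for an absolute constant $C''$. Choose $z'=z+\beta+C''za_+^2$, which is at most $3z/2$ for $c_2$ small. By (4) and (11), the right side is at most $\tau$. Hence $r-z\le C(\beta^{2/3}z+\beta z^2)$. ∎

### 6.5 Proof of the upper bound in Theorem 3

We may assume that $\beta$ is smaller than a small absolute constant. Take $\alpha=\beta^{1/4}$, so that $T\ge\kappa(\varepsilon n)^{1/3}/4\ge16$ and $\kappa^3/T=4\varepsilon\beta^{3/4}$. By Lemma 4, $|a_\pm|\le64\sqrt\beta$ and $|\mathrm{Var}\,S^\pm-1|\le C\sqrt\beta$. The third absolute moments of the summands of $S^\pm$ add up to at most $C(\beta+\beta^{3/4})$.

By the Berry–Esseen theorem, both $S^++a_+$ and $S^-+a_-$ are within $C\sqrt\beta$ of the standard Gaussian law in Kolmogorov distance. They enclose $\mathcal E$ outside an event of probability at most $\beta$. Hence $D\le C\sqrt\beta$. ∎

### 6.6 Proof of Corollary 1

Since $1/(6z)\le e^{z^2/2}\bar\Phi(z)\le1/(2z)$, we have
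$$z\big(\sqrt{2\log(2/\tau)}-z\big)\asymp\log(2z).$$
Theorem 1 gives $z(r-z)\asymp\min\{u^{2/3}+u,\ u^{1/3}z^{4/3}\}$. Write $u=t\log(2z)$, and note that $\log2\le\log(2z)\le z^2$. If $t\le1$, then $z(r-z)\le Ct^{2/3}\log(2z)$. If $t\ge1$, then $z(r-z)\ge ct^{1/3}\log(2z)$. Thus $r<\sqrt{2\log(2/\tau)}$ for small $t$, and $r>\sqrt{2\log(2/\tau)}$ for large $t$. ∎
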